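# CONSTRAINED MONTE CARLO AND CONTROL VARIATES: A PROOF WITHOUT MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Szechtman and Glynn showed that, when the mean of a scalar control is known, the nonparametric maximum likelihood and control variates estimators of an expectation differ by $O((\log\log n)/n)$ almost surely and obey the same central limit theorem. Their hypotheses are independent replications, a finite second moment for the response, and a finite fourth moment and positive variance for the control. This paper gives a short proof under the same hypotheses. The argument compares the likelihoods of two feasible weight vectors, using only $\log(1+x)\le x$ and the Cauchy-Schwarz inequality. It applies unchanged to a vector of controls with non-singular covariance matrix.

## 1 INTRODUCTION

The subject of this paper is the Monte Carlo estimation of $\alpha=EX$ when each replication also produces a "control" $Y$ with known mean $\mu$. One may use the control by subtracting an estimated multiple of $Y-\mu$ from $X$, which gives the control variates estimator $\alpha_c(n)$. One may instead reweight the $n$ replications, choosing the most likely weights under which the control has mean $\mu$. This gives the nonparametric maximum likelihood estimator $\alpha(n)$. For a non-degenerate scalar control with $EY^4<\infty$, and with $EX^2<\infty$, Szechtman and Glynn (2001) proved that the two estimators agree to within $O((\log\log n)/n)$ a.s.

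We will derive their theorem from one deterministic inequality. Section 2 writes $\alpha_c(n)$ as a weighted sum and observes that its weights, when positive and normalized, are feasible for the likelihood problem. The optimal weights must have at least as large a likelihood, and this alone forces the two sets of weights to be close. Section 3 deduces the theorem, and Section 4 shows by example that its rate is attained.

The earlier treatments known to us work through a Lagrange multiplier. Szechtman and Glynn (2001) locate it by means of the Borel-Cantelli lemma, a uniform expansion and a change of sign. They then invoke a sufficiency theorem from nonlinear programming, refine the location of the root, and expand the estimator; see also Glynn and Szechtman (2002). The shortest alternative we know adapts the empirical likelihood argument of Owen (1990, 2001). There one checks that $\mu$ is interior to the convex hull of the sampled controls, derives the multiplier equation, and bounds its root with the help of an estimate for the largest observation. One then expands twice, first for the multiplier and then for the estimator. For multiplier-based analyses of related problems, see Deville and Särndal (1992); Qin and Lawless (1994); Glasserman and Yu (2005); Peng and Schick (2013); Arradi-Alaoui (2021); and Lou et al. (2026). The proof below has no multiplier, so there is no equation to derive, no root to bound, and no expansion remainder to control.

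Some of our ingredients are borrowed. The weighted form of control variates is standard; see Hesterberg and Nelson (1998). Taking the square root of a likelihood ratio before bounding its logarithm is the usual device for obtaining Hellinger bounds on maximum likelihood estimators, as in van de Geer (1993). The form of our inequality was suggested by the Newton decrement bounds for logarithmic barriers in Nesterov and Nemirovskii (1994), a theory that Owen (2013) applies to the computation of empirical likelihood. No result from these sources is needed here. Our contribution is the direct comparison in Section 2, which we have not seen elsewhere.

## 2 COMPARING THE TWO SETS OF WEIGHTS

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be the simulated data, with $X_i\in\mathbb R$ and $Y_i\in\mathbb R^k$, and put $\tilde Y_i=Y_i-\mu$. In this section the data are fixed and no probability is involved. Sums run over $1\le i\le n$, and $\|\cdot\|$ is the Euclidean norm.

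Call $p\in\mathbb R^n$ *feasible* if

$$p_i\ge 0\quad(1\le i\le n),\qquad \sum p_i=1,\qquad \sum p_i\tilde Y_i=0. \tag{1}$$

The nonparametric maximum likelihood estimator is

$$\alpha(n)=\sum p_i^*X_i,$$

where $p^*$ maximizes $\prod p_i$ over the feasible vectors.

For the control variates estimator, set

$$m_n=\frac1n\sum\tilde Y_i,\qquad \Sigma_n=\frac1n\sum\tilde Y_i\tilde Y_i^T,$$

and suppose that $\Sigma_n$ is non-singular. As in Szechtman and Glynn (2001),

$$\alpha_c(n)=\frac1n\sum X_i-\lambda_n^Tm_n,\qquad \lambda_n=\Sigma_n^{-1}\cdot\frac1n\sum X_i\tilde Y_i .$$

In terms of $u_i=m_n^T\Sigma_n^{-1}\tilde Y_i$, this reads

$$\alpha_c(n)=\frac1n\sum(1-u_i)X_i. \tag{2}$$

Since $\sum u_i\tilde Y_i=n\Sigma_n\Sigma_n^{-1}m_n=\sum\tilde Y_i$, we also have

$$\sum(1-u_i)\tilde Y_i=0,\qquad \sum u_i=\sum u_i^2, \tag{3}$$

the second identity being the first multiplied on the left by $m_n^T\Sigma_n^{-1}$.

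**Proposition 1.** Suppose that $\Sigma_n$ is non-singular and that $\delta_n=(\sum u_i^4)^{1/2}\le 1/2$. Then $p^*$ exists and is unique, and

$$\Big(\sum\big(np_i^*-(1-u_i)\big)^2\Big)^{1/2}\le 32\,\delta_n. \tag{4}$$

**Proof.** Since $u_i^2\le\delta_n\le 1/2$, we have $0<1-u_i<2$. Let $\bar u=n^{-1}\sum u_i$. By (3), the positive weights

$$q_i=\frac{1-u_i}{n(1-\bar u)}$$

are feasible. The feasible set is compact, so a maximizer $p^*$ exists. Its entries are positive because $\prod p_i^*\ge\prod q_i>0$, and it is unique because $\sum\log p_i$ is strictly concave.

Define $g_i>-1$ by

$$np_i^*=(1-u_i)(1+g_i)^2,$$

so that $p_i^*/q_i=(1-\bar u)(1+g_i)^2$. The optimality of $p^*$, the inequality $\log(1+x)\le x$, and (3) give, in turn,

$$0\le\sum\log\frac{p_i^*}{q_i}\le\sum(2g_i-\bar u)=\sum(2g_i-u_i^2). \tag{5}$$

The feasibility of $p^*$ gives $\sum p_i^*(1+u_i)=1$, because $u_i$ is linear in $\tilde Y_i$. In terms of $g$, this says that

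$$\begin{aligned}0&=\sum\big((1-u_i^2)(1+g_i)^2-1\big)\\&=\sum(2g_i-u_i^2)+\sum(1-u_i^2)g_i^2-2\sum u_i^2g_i .\end{aligned} \tag{6}$$

The first sum on the last line is non-negative by (5). Dropping it and applying the Cauchy-Schwarz inequality, we find that

$$\tfrac12\|g\|^2\le\sum(1-u_i^2)g_i^2\le 2\sum u_i^2g_i\le 2\delta_n\|g\|.$$

Hence $\|g\|\le4\delta_n\le2$. In particular $2+g_i\le 4$, so

$$|np_i^*-(1-u_i)|=(1-u_i)(2+g_i)|g_i|\le 8|g_i|,$$

and (4) follows. ■

## 3 LARGE-SAMPLE EQUIVALENCE OF THE TWO ESTIMATORS

Now let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed (iid) copies of $(X,Y)$, where $EX=\alpha$ and $EY=\mu$. Write $\tilde Y=Y-\mu$ and $\Sigma=E\tilde Y\tilde Y^T$. Like Szechtman and Glynn (2001), we take $\Sigma$ to be non-singular, so that the optimal control coefficient $\lambda^*=\Sigma^{-1}EX\tilde Y$ is defined. An estimator may be set to zero on any sample for which it is undefined. The proof shows that this happens a.s. for only finitely many $n$.

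Besides the strong law of large numbers, the central limit theorem and Slutsky's lemma, we use the law of the iterated logarithm (Hartman and Wintner 1941). It states that iid real random variables $W_i$ with mean zero and finite variance satisfy

$$\limsup_{n\to\infty}\frac{(\sum W_i)^2}{n\log\log n}=2EW_1^2\quad\text{a.s.} \tag{7}$$

The notation $\chi_n=O(a_n)$ a.s. means that $\chi_n/a_n$ remains bounded with probability one, and $\Rightarrow$ denotes convergence in distribution. The case $k=1$ of the next result is the theorem of Szechtman and Glynn (2001).

**Theorem.** Suppose that $EX^2<\infty$, $E\|Y\|^4<\infty$, and $\Sigma$ is non-singular. Then, with probability one, both estimators are defined for all large $n$, and

$$\alpha(n)=\alpha_c(n)+O\Big(\frac{\log\log n}{n}\Big)\quad\text{a.s.} \tag{8}$$

Moreover, as $n\to\infty$,

$$n^{1/2}\big(\alpha(n)-\alpha,\ \alpha_c(n)-\alpha\big)\Rightarrow(\sigma N,\sigma N), \tag{9}$$

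where $N$ is standard normal and $\sigma^2=\operatorname{var}(X-\lambda^{*T}\tilde Y)$. For scalar $Y$, $\sigma^2=\operatorname{var}X\cdot(1-\rho^2)$, where $\rho$ is the correlation between $X$ and $Y$ (and $\sigma=0$ if $X$ is constant).

**Proof.** By the strong law, $\Sigma_n\to\Sigma$ a.s., so $\Sigma_n$ is eventually non-singular and $\Sigma_n^{-1}\to\Sigma^{-1}$. The strong law also shows that $\sum\|\tilde Y_i\|^4$ and $\sum X_i^2$ are $O(n)$ a.s. Applying (7) to each coordinate gives $\|m_n\|^2=O((\log\log n)/n)$ a.s. Therefore

$$\delta_n\le\|\Sigma_n^{-1}m_n\|^2\Big(\sum\|\tilde Y_i\|^4\Big)^{1/2}=O\Big(\frac{\log\log n}{n^{1/2}}\Big)\quad\text{a.s.} \tag{10}$$

Thus Proposition 1 applies for all large $n$. By (2), (4) and the Cauchy-Schwarz inequality,

$$|\alpha(n)-\alpha_c(n)|=\frac1n\Big|\sum\big(np_i^*-(1-u_i)\big)X_i\Big|\le\frac{32\,\delta_n}{n}\Big(\sum X_i^2\Big)^{1/2}. \tag{11}$$

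Substituting (10) proves (8).

For (9), write

$$n^{1/2}(\alpha_c(n)-\alpha)=n^{-1/2}\sum\big(X_i-\alpha-\lambda^{*T}\tilde Y_i\big)-(\lambda_n-\lambda^*)^Tn^{1/2}m_n .$$

The first term converges in distribution to $\sigma N$. The second tends to zero in probability, since $\lambda_n\to\lambda^*$ a.s. by the strong law and $n^{1/2}m_n$ converges in distribution. By (8), $n^{1/2}(\alpha(n)-\alpha_c(n))\to0$ a.s., so Slutsky's lemma yields (9). Finally, for scalar $Y$,

$$\sigma^2=\operatorname{var}X-\frac{\operatorname{cov}(X,Y)^2}{\operatorname{var}Y}=\operatorname{var}X\cdot(1-\rho^2).$$

■

The two moment hypotheses correspond to the two factors in (11). The fourth moment of $Y$ controls $\delta_n$, and the second moment of $X$ controls $\sum X_i^2$. Note also that (11) is a finite-sample bound. It holds whenever $\Sigma_n$ is non-singular and $\delta_n\le1/2$, and its right-hand side can be evaluated without solving the likelihood problem.

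## 4 AN EXAMPLE

We close with a case in which both sets of weights are explicit. Let $Y$ equal $1$ or $-1$ with probability $1/2$ each, so that $\mu=0$, $\Sigma_n=1$, $u_i=m_nY_i$ and $\delta_n=n^{1/2}m_n^2$.

Suppose that both signs have been observed. The constraints (1) put mass $1/2$ on each sign, and the likelihood is largest when this mass is shared equally among the $n(1\pm m_n)/2$ observations of that sign. Hence $np_i^*=(1+m_nY_i)^{-1}$ and $np_i^*-(1-u_i)=m_n^2/(1+m_nY_i)$. Squaring and summing,

$$\Big(\sum\big(np_i^*-(1-u_i)\big)^2\Big)^{1/2}=\frac{\delta_n}{(1-m_n^2)^{1/2}}\ge\delta_n .$$

The dependence on $\delta_n$ in Proposition 1 is therefore correct up to the constant, which we have not tried to optimize.

Now take $X=1+Y$. Then $\alpha(n)=1$ by (1), while $\alpha_c(n)=1-m_n^2$ by (2) and (3). It follows from (7) that

$$\limsup_{n\to\infty}\frac{n}{\log\log n}\big(\alpha(n)-\alpha_c(n)\big)=2\quad\text{a.s.}$$

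So the rate in (8) cannot be improved in general, even for bounded $X$ and $Y$.
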